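# Current status regression on a grid: An arithmetic criterion, two boundary phenomena and an adaptive inference procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear regression model for current status data when the inspection time and the $p$ covariates all lie on a grid with spacing $cn^{-\gamma}$. No regressor is continuous, and the slope $b$ is typically not identified at any sample size. We determine exactly when it can nevertheless be estimated regularly at rate $\sqrt n$. For $\gamma<1/2$, this is possible if and only if $q^{2\gamma/(1-2\gamma)}\operatorname{dist}(qb,\mathbb Z^p)\to\infty$ as the integer $q$ grows. The maximum rank correlation estimator then has the same normal limit as under a continuous design. For typical slopes there are two boundaries: $\gamma=1/\{2(p+1)\}$ for the slope, and $\gamma=1/\{3(p+1)\}$ for the nonparametric maximum likelihood estimator of an event probability. We find the limits on and on either side of both. The boundary laws are indexed by unimodular lattices, and at almost every slope all of them occur along subsequences. Finally, for $\gamma<1/(p+1)$ we construct a confidence interval for the event probability whose asymptotic coverage is exact *uniformly over bounded sets of slopes*.

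## 1. Introduction

Current status data record, for each subject, one inspection time and whether an event has happened by then. If the inspection times have a density, the nonparametric maximum likelihood estimator (NPMLE) of the event time distribution has a Chernoff limit at rate $n^{1/3}$ [Groeneboom and Wellner (1992)]. Tang, Banerjee and Kosorok (2012) placed the inspection times on a grid with spacing $cn^{-\gamma}$. They found a Gaussian limit for $\gamma<1/3$, the Chernoff limit for $\gamma>1/3$ and a boundary law at $\gamma=1/3$, from which they built adaptive confidence intervals. Zhang, Kim and Woodroofe (2001) had met a similar law for grouped data.

Most studies also have covariates, and these are often as discrete as the inspection times: doses are given at fixed levels, and ages are recorded in years. In the basic regression model the event time is $b'Z+\epsilon$, with the law of $\epsilon$ unknown. This is also the binary choice model of econometrics. Its $\sqrt n$ theory requires a continuously distributed regressor; see Sherman (1993), Klein and Spady (1993) and Groeneboom and Hendrickx (2018).

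When the regressors have finite support, $b$ is identified only up to a set [Bierens and Hartog (1988)]. A separate literature studies such sets, mostly under a median restriction; see Komarova (2013), Blevins (2015), Rosen and Ura (2020) and Khan, Komarova and Nekipelov (2024). Komarova also examines the population bounds as the support of one regressor becomes dense. These results do not say how fine a design must be, relative to $n$, for the $\sqrt n$ theory to apply.

We answer this question for regular grids. The answer depends on how well the slope can be approximated by fractions. Theorem 3.2 gives an arithmetic condition under which the classical normal limit holds, and without which *no* regular estimator exists. With one covariate and $\gamma=0.3$, for instance, the condition holds at $b=\sqrt2$ and fails on a dense set of Hausdorff dimension $0.8$.

For typical slopes, in the sense of Section 3.4, the behavior is governed by the total number $K$ of grid points.

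| Size of the grid | Rank estimator of the slope | NPMLE of an event probability |
|---|---|---|
| $K\ll n^{1/3}$ | equals the identified set | Gaussian limit |
| $K\asymp n^{1/3}$ | equals the identified set | isotonic regression on a lattice |
| $n^{1/3}\ll K\ll n^{1/2}$ | equals the identified set | Chernoff limit |
| $K\asymp n^{1/2}$ | random polytope | Chernoff limit |
| $K\gg n^{1/2}$ | normal limit | Chernoff limit |

Since the limit law depends on the unknown slope in such an irregular way, an inference procedure should not have to select a regime. Theorem 4.1 provides one that is valid at all slopes, typical or not.

Section 2 sets up the model and the limiting objects. Section 3 states the limit theorems and relates them to earlier work. Section 4 describes the adaptive procedure, and Section 5 constructs the pilot estimates it needs. Section 6 discusses what remains open. The proofs are in the Appendix.

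## 2. Formulation of the problem

Let $p\ge1$ and $d=p+1$. Write $w=(x,z)\in\mathbb R\times\mathbb R^p$ for an inspection time and a covariate vector, and put $u_t(w)=x-t'z$. The $\ell_1$ norm is $|\cdot|$, and $\langle y\rangle$ is the sup-norm distance from $y$ to $\mathbb Z^p$. For constants $c,\gamma>0$, let
$$\delta=cn^{-\gamma},\qquad D_n=\delta\mathbb Z^d\cap[0,1]^d,\qquad K=\delta^{-d}.$$
We observe i.i.d. pairs $(W_i,Y_i)$, $i\le n$, with $W_i=(X_i,Z_i)\in D_n$ and $Y_i\in\{0,1\}$, where
$$P(W_i=w)=\frac{g(w)}{\sum_{w'\in D_n}g(w')},\qquad P(Y_i=1\mid W_i)=F(u_b(W_i)).$$
The following assumptions are in force throughout.

- **(A1)** The distribution function $F$ has a bounded, continuous and positive density $f$.
- **(A2)** The probability density $g$ is continuous and positive on $[0,1]^d$, and zero elsewhere.

The identified set $B_n(b)$ consists of the slopes $t$ for which $u_t$ and $u_b$ order $D_n$ in the same way. The maximum rank correlation estimator of Han (1987) maximizes
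$$\Gamma_n(t)=\frac1{2n(n-1)}\sum_{i\ne j}(Y_i-Y_j)\operatorname{sgn}u_t(W_i-W_j).$$
Let $\hat B_n$ be the set of its maximizers over $\mathbb R^p$, and let $\hat b_n$ be any element of $\hat B_n$.

For a given slope $t$, the NPMLE $\hat F_t$ is the isotonic regression of the $Y_i$ on the $u_t(W_i)$, extended to a right-continuous step function. Fix grid points $w_n\to w_0=(x_0,z_0)\in(0,1)^d$. The event probability at $w_n$, which is always identified, and its estimator are
$$\mu_n=F(u_b(w_n)),\qquad \hat\mu_n=\hat F_{\hat b_n}(u_{\hat b_n}(w_n)).$$
When the true slope is a sequence $b_n\to b$, we define $\mu_n$ with $b_n$ and all limiting objects with $b$.

Put $s_0=u_b(w_0)$, $\sigma^2=F(s_0)\{1-F(s_0)\}$, $g_b(s,z)=g(s+b'z,z)$ and $\bar g(s)=\int g_b(s,z)\,dz$. Let $\Sigma(s)$ be the covariance matrix of the density $g_b(s,\cdot)/\bar g(s)$, and define the positive definite matrices
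$$V=\int f\,\bar g^2\,\Sigma\,ds,\qquad \Omega=\int F(1-F)\,\bar g^3\,\Sigma\,ds.$$

Viewed at scale $r$ in the direction of the index, the grid is the lattice
$$L_n(t,r)=\{(u_t(w)/r,\,z):w\in\delta\mathbb Z^d\},$$
which has covolume $1/(Kr)$. Its dual lattice is $\{(qr,\,l+qt)/\delta:q\in\mathbb Z,\ l\in\mathbb Z^p\}$. Define
$$\lambda_n(t,r)=\min_{q\ge1}\max\{qr,\langle qt\rangle\}/\delta. \tag{2.1}$$
Every nonzero dual vector has sup-norm at least $\min\{\lambda_n(t,r),1/\delta\}$. The function $\lambda_n$ is nondecreasing in $r$. For $M\ge1$ and $|\tilde t-t|\le Mr$,
$$\lambda_n(t,r/M)\ge\lambda_n(t,r)/M,\qquad \lambda_n(\tilde t,r)\ge\lambda_n(t,r)/(1+M). \tag{2.2}$$

We next define the boundary laws. For $\zeta\in\mathbb R^p$ let $\zeta^\sharp=(b'\zeta,\zeta)$. A unimodular lattice $L\subset\mathbb R\times\mathbb R^p$ is called *generic* if:

- no nonzero vector of $L$ or of its dual has first coordinate zero;
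- for nonzero $(u,\zeta)\in L$, no coordinate of $\zeta^\sharp$ or of $w_0+\zeta^\sharp$ is an integer.

Let $L_+=\{(u,\zeta)\in L:u>0,\ |\zeta^\sharp|_\infty<1\}$ and
$$m(\zeta)=\int f(u_b(w))\,g(w)\,g(w+\zeta^\sharp)\,dw,\qquad \phi_\zeta(w)=g(w-\zeta^\sharp)-g(w+\zeta^\sharp).$$
Let $\mathbb G$ be a centered Gaussian process with covariance $\int\phi_\zeta\phi_{\tilde\zeta}\,F(u_b)\{1-F(u_b)\}\,g\,dw$. For $\tau>0$, set
$$\mathbb M(h)=-\sum_{(u,\zeta)\in L_+}\chi(h'\zeta-u)\{\tau u\,m(\zeta)+\mathbb G(\zeta)\},\qquad \chi=\tfrac12(1+\operatorname{sgn}). \tag{2.3}$$
Write $\mathcal P_{L,\tau}$ for the set of maximizers of $\mathbb M$. We will see that it is almost surely a bounded open polytope. Also let $\mathcal P_{L,\infty}=\{h:h'\zeta<u\text{ for all }(u,\zeta)\in L_+\}$.

Finally, attach to each $v=(u,\zeta)\in L$ the weight $g_v=g(w_0+\zeta^\sharp)$ and an independent standard normal variable $\xi_v$. Define
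$$\mathcal S_{L,\tau}=\sup_{a\ge0}\ \inf_{a'\ge0}\ \frac{\sum_{v:\,-a\le u\le a'}\{\tau f(s_0)g_vu+\sigma\sqrt{g_v}\,\xi_v\}}{\sum_{v:\,-a\le u\le a'}g_v}. \tag{2.4}$$

## 3. Asymptotic results

For $\rho>0$, let $E_\rho$ be the set of slopes $b$ for which $\lambda_n(b,n^{-\rho})$ does not tend to infinity. These are the slopes at which the grid remains visible at scale $n^{-\rho}$.

**Proposition 3.1.** *If $\gamma<\rho$, then*
$$E_\rho=\Big\{b:\liminf_{q\to\infty}q^{\gamma/(\rho-\gamma)}\langle qb\rangle<\infty\Big\}.$$
*This set is $\mathbb R^p$ for $\gamma\le\rho/d$, and is a null set of Hausdorff dimension $d(1-\gamma/\rho)$ for $\rho/d<\gamma<\rho$. Further, $E_\rho=\mathbb Q^p$ for $\gamma=\rho$, and $E_\rho$ is empty for $\gamma>\rho$.*

*If $b\in E_\rho$, then along a subsequence there are integers $q_n\ge1$ such that $\langle q_nb\rangle=O(\delta)$ and $n^{\rho}\delta/q_n$ has a positive finite limit.*

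### 3.1. Regular estimation of the slope

We call $(b_n,F_n)$ a *local sequence* at $(b,F)$ if

- $|b_n-b|+\sup|F_n-F|=O(n^{-1/2})$;
- the distribution functions $F_n$ have continuous densities that are bounded away from $0$ and $\infty$ on each compact interval, uniformly in $n$.

An estimator $b_n^\dagger$ is *regular* at $(b,F)$ if $\sqrt n(b_n^\dagger-b_n)$ has one and the same limit law under all local sequences.

**Theorem 3.2.** *A regular estimator of the slope exists at $(b,F)$ if and only if $b\notin E_{1/2}$. In that case, under every local sequence,*
$$\sqrt n(\hat b_n-b_n)\xrightarrow{d}N(0,V^{-1}\Omega V^{-1}).$$

**Remark 3.3.** This is the limit obtained by Sherman (1993) for a continuous design. By Proposition 3.1, it holds at almost every slope if $\gamma>1/(2d)$, and at every slope if $\gamma>1/2$. For $\gamma\le1/(2d)$ there is no slope at which regular estimation is possible.

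### 3.2. The slope in the case $\gamma\le1/(2d)$

Here the limit depends on the shape of the grid at scale $1/K$. We use the following condition, in which $n$ may be restricted to a subsequence.

- **(L)** The true slopes $b_n$ converge to $b$, and $L_n(b_n,1/K)=A_nL$, where $L$ is generic and the matrices $A_n$ tend to the identity.

Section 3.4 shows that (L) describes typical slopes. Convergence of sets means convergence of their closures in the Hausdorff metric.

**Theorem 3.4.** *Assume* (L).

(i) *If $\gamma<1/(2d)$, then $P\{\hat B_n=B_n(b_n)\}\to1$ and $K\{B_n(b_n)-b_n\}\to\mathcal P_{L,\infty}$.*

(ii) *If $\gamma=1/(2d)$, then $K(\hat B_n-b_n)\xrightarrow{d}\mathcal P_{L,\tau}$, where $\tau=\sqrt n/K=c^d$.*

**Remark 3.5.** Part (i) says that the estimator puts all $K$ grid points in exactly the right order when $K\ll\sqrt n$. Comparing the averages at neighboring index values would require $K\ll n^{1/3}$. For $p=1$ and irrational $|b|<1$, the set $B_n(b)$ is the interval between consecutive Farey fractions of order $\lfloor1/\delta\rfloor$.

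### 3.3. The NPMLE

Let $\mathbb B$ be two-sided Brownian motion, and let $\mathcal Z$ be the minimizer of $\mathbb B(a)+a^2$.

**Theorem 3.6.** (i) *If $\gamma<1/(3d)$ and* (L) *holds, then*
$$\sqrt{n/K}\,(\hat\mu_n-\mu_n)\xrightarrow{d}N(0,\sigma^2/g(w_0)).$$

(ii) *If $\gamma=1/(3d)$ and* (L) *holds, then $\sqrt{n/K}\,(\hat\mu_n-\mu_n)\xrightarrow{d}\mathcal S_{L,\tau}$, where $\tau=c^{3d/2}$.*

(iii) *If $b\notin E_{1/3}$, which is true of almost every $b$ when $\gamma>1/(3d)$, then*
$$n^{1/3}(\hat\mu_n-\mu_n)\xrightarrow{d}\{4f(s_0)\sigma^2/\bar g(s_0)\}^{1/3}\mathcal Z.$$

### 3.4. A brief discussion of the boundary phenomena

Let $\mathbf L$ be drawn from the invariant (Haar) probability measure on the space $SL_d(\mathbb R)/SL_d(\mathbb Z)$ of unimodular lattices.

**Corollary 3.7.** (i) *Let the slope be a random vector $\beta$ with any Lebesgue density. Then the conclusions of Theorems 3.4 and 3.6(i)–(ii) hold in distribution under the joint law of $\beta$ and the data, with $b_n=b=\beta$ and with $L=\mathbf L$ independent of $\beta$.*

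(ii) *For almost every fixed $b$, and every generic $L$, condition* (L) *holds along a subsequence. For such $b$, the set $\sqrt n(\hat B_n-b)$ has no limit law if $\gamma=1/(2d)$, and $n^{1/3}(\hat\mu_n-\mu_n)$ has no limit law if $\gamma=1/(3d)$.*

Without covariates, $d=1$ and the only unimodular lattice is $\mathbb Z$. Then (2.4) is, up to scale, the boundary law of Tang, Banerjee and Kosorok (2012). With covariates, the boundary moves from $1/3$ to $1/(3d)$, because a typical index interleaves the rows of the grid. This contrasts with additive monotone models on a lattice, where Ren (2026) finds the value $1/3$ for each coordinate.

The closest statistical precedent that we know for the role of arithmetic is Hall and Raimondo (1997), who use continued fractions to locate a straight edge from gridded data. The link between Diophantine approximation and lattice orbits is due to Dani (1985). The use of Haar lattices to describe lattice points in thin regions follows Marklof and Strömbergsson (2010). Our contribution is the criterion of Theorem 3.2, the statistical limit laws and the procedure of the next section.

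## 4. Adaptive inference for $F$ at a point

Assume $\gamma<1/d$, so that the number of subjects per grid point tends to infinity. Like Tang, Banerjee and Kosorok (2012), we calibrate the NPMLE by simulating a Gaussian isotonic regression with a linear mean. The new difficulty is that the spacings of the index are unknown, and they may occur on several scales at once.

Set aside $\lfloor n/\log n\rfloor$ subjects as a pilot sample, and let $\kappa_n=n^{-1/2}\log n$. From the pilot sample we need estimates $\tilde f$, $\tilde\sigma$ and $\tilde b$, where $u_{\tilde b}$ has no ties on $D_n$. With $b_n$ the true slope, write $u_w=u_{b_n}(w-w_n)$ and $\tilde u_w=u_{\tilde b}(w-w_n)$. The requirement is that, in probability,
$$\tilde f\to f(s_0),\qquad\tilde\sigma\to\sigma,\qquad\max_{w\in D_n}\frac{|\tilde u_w-u_w|}{|u_w|+\kappa_n}\to0. \tag{4.1}$$

*The adaptive inference scheme.* Use the remaining subjects as follows.

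1. Compute the NPMLE $\tilde\mu_n=\hat F_{\tilde b}(u_{\tilde b}(w_n))$.
2. Generate $Y_i^*=\tilde f\,\tilde u_{W_i}+\tilde\sigma\xi_i$ with independent standard normal $\xi_i$. Let $\mu^*$ be the isotonic regression of the $Y_i^*$ on the $\tilde u_{W_i}$, evaluated at $0$.
3. With $q^*$ the quantile function of $\mu^*$ given the data, report
$$\big[\tilde\mu_n-q^*(1-\alpha/2),\ \tilde\mu_n-q^*(\alpha/2)\big]. \tag{4.2}$$

**Theorem 4.1.** *Let $\gamma<1/d$, let $b_n\to b$ be any convergent sequence of slopes, and assume (4.1). Then (4.2) covers $\mu_n$ with probability tending to $1-\alpha$. Its length is $O_P(\min\{n^{-1/3},\sqrt{K/n}\})$.*

Neither (L) nor any arithmetic condition is assumed here.

## 5. A practical procedure

Let $\bar Y(w)$ be the mean pilot response within distance $(\log n)^{-2}$ of $w$. Put $\ell_n=\delta\lceil1/(\delta\log n)\rceil$ and $e_n=(\ell_n,0)$, and take
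$$\tilde f=\{\bar Y(w_n+e_n)-\bar Y(w_n)\}/\ell_n,\qquad\tilde\sigma^2=\bar Y(w_n)\{1-\bar Y(w_n)\}.$$

For the slope we use a discrete form of the average derivative idea of Stoker (1986). Let $\bar Y_w$ be the mean pilot response at the grid point $w$. For $w\in D_n$, put $v=w-w_n$, let $C_w=\{y\in D_n:y+v\in D_n,\ y+e_n\in D_n\}$, and set
$$\hat u_w=\ell_n\,\frac{\sum_{y\in C_w}(\bar Y_{y+v}-\bar Y_y)}{\sum_{y\in C_w}(\bar Y_{y+e_n}-\bar Y_y)}.$$
Let $\tilde b$ be any slope without ties that minimizes, to within $1/n$,
$$\max_{w:\,|\hat u_w|\le1/\log n}\frac{|u_t(w-w_n)-\hat u_w|}{|\hat u_w|+\kappa_n}. \tag{5.1}$$
Undefined ratios occur with vanishing probability and may be given any value.

**Proposition 5.1.** *If $\gamma<1/d$, these estimates satisfy (4.1) for every convergent sequence of slopes. Consequently, the coverage of (4.2) tends to $1-\alpha$ uniformly over $b$ in bounded sets.*

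## 6. Concluding discussion

On a regular grid, the continuous regressor of the classical theory can be replaced by an arithmetic condition on the slope, and this condition is necessary for regular estimation. Inference for event probabilities remains possible when it fails.

*Smoothness.* The impossibility half of Theorem 3.2 uses error densities that are bounded above and below but oscillate at scale $n^{-1/2}$. A fixed modulus of continuity for the densities would exclude these alternatives, and we expect smoother classes to have lower thresholds.

*Further possibilities.* We have not shown that $b\notin E_{1/3}$ is necessary at every slope for the Chernoff limit. The adaptive procedure does not cover $\gamma\ge1/d$, where grid points need not be replicated, and its finite sample performance has not been studied. Grids with unequal spacings are a natural next case.

## Appendix: Proofs

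The letters $c_0$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $U=u_{b_n}(W)$.

We use three maximal inequalities. They concern classes with envelope $H$ whose $L_2(Q)$ covering numbers at radius $\eta\|H\|_{Q,2}$ are at most $(A/\eta)^v$ for all $Q$. The classes and the law $P$ may depend on $n$, while $A$ and $v$ are fixed.

- **(E1)** $E\sup_\psi|\sqrt n(\mathbb P_n-P)\psi|\le C\|H\|_{P,2}$ [van der Vaart and Wellner (1996), Theorem 2.14.1].
- **(E2)** If $H$ is a fixed constant and $\sup_\psi P\psi^2\to0$, this expectation tends to $0$ [van der Vaart and Wellner (2011), Theorem 2.1].
- **(E3)** For a class of symmetric kernels of order two, the expected supremum of the absolute degenerate term in the Hoeffding decomposition is at most $C\|H\|_{P\otimes P,2}/n$ [Chen and Kato (2020), Section 5].

We also use a *counting principle*. Suppose that all nonzero dual vectors of a lattice have norm at least $\lambda$. Put mass equal to the covolume at each point of a translate of the lattice. As $\lambda\to\infty$, this measure converges vaguely to Lebesgue measure, uniformly over such lattices and their translates. Indeed, by Poisson summation, the error for $\varphi\in C_c^\infty$ is at most the sum of $|\hat\varphi|$ over the nonzero dual vectors. This sum tends to $0$, because these vectors are $\lambda$-separated and $\hat\varphi$ decays rapidly.

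Fix an interval $J=[s_0-2r_0,s_0+2r_0]$ and a closed cube $Q_0$ of side $\ell$ such that $J\times Q_0$ lies in the interior of the support of $g_b$. The *corners* of $Q_0$ are the $2^p$ subcubes of side $\ell/3$ that contain a vertex.

**Lemma A.1.** *Let $b_n\to b$.*

(a) *There is $\lambda_0$ such that the following holds for large $n$ whenever $\lambda_n(b_n,r)\ge\lambda_0$. Every interval $I$ of length $r$ has $P(U\in I)\le Cr$. If also $I\subset J$ and $Q$ is a corner, then $P(U\in I,Z\in Q)\ge c_0r$.*

(b) *Let $r_n\to0$, $\lambda_n(b_n,r_n)\to\infty$ and $s_n\to s$, an interior point of $u_b([0,1]^d)$. Then $r_n^{-1}$ times the law of $((U-s_n)/r_n,Z)$ converges vaguely to $g_b(s,z)\,du\,dz$.*

(c) *Under* (L), *there is $M_0$ such that $\lambda_n(b_n,M_0/K)\ge\lambda_0$ for large $n$. Also, the counting principle applies to $\{(u/r,\zeta):(u,\zeta)\in L\}$ as $r\to\infty$.*

*Proof.* The points $((u_{b_n}(w)-s)/r,z)$, $w\in\delta\mathbb Z^d$, form a translate of $L_n(b_n,r)$. The design mass at $w$ is $(1+o(1))g(w)/K$. The counting principle, applied to finitely many boxes, gives (a).

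For (b), the weights $g(s_n+r_nu+b_n'z,z)$ are bounded, and they converge to $g_b(s,z)$ locally uniformly off a closed null set. So the counting principle applies again.

For (c), dividing the first coordinate by $M$ multiplies the first coordinate of each dual vector by $M$. The dual of $L$ has finitely many nonzero vectors in any ball, and none has first coordinate zero. This gives the second claim. The first follows because $A_n$ tends to the identity. ∎

**Proof of Proposition 3.1.** Put $y_n=\delta n^\rho$, so that $\lambda_n(b,n^{-\rho})=\min_q\max\{q/y_n,\langle qb\rangle/\delta\}$. If $\gamma>\rho$, then $y_n\to0$ and $\lambda_n\to\infty$. If $\gamma=\rho$, then $y_n=c$, and $\lambda_n\to\infty$ exactly when no $\langle qb\rangle$ vanishes. For rational $b$, take $q_n$ to be a common denominator.

Let $\gamma<\rho$ and $\omega=\gamma/(\rho-\gamma)$, so that $\delta=c^{1+\omega}y_n^{-\omega}$. Suppose that $\lambda_n$ is bounded along a subsequence, with minimizers $q_n$. Then $q_n^\omega\langle q_nb\rangle$ is bounded and $\langle q_nb\rangle\to0$. Either $b$ is rational or $q_n\to\infty$, and in both cases the lower limit is finite.

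Conversely, let $q_k^\omega\langle q_kb\rangle$ be bounded with $q_k\to\infty$. Since $y_n\to\infty$ and $y_{n+1}/y_n\to1$, we can choose $n_k$ with $y_{n_k}/q_k\to1$. Then $\langle q_kb\rangle=O(\delta_{n_k})$. This proves the formula and the last assertion.

Dirichlet's theorem gives $\liminf q^{1/p}\langle qb\rangle\le1$ for every $b$, and $\omega\le1/p$ is equivalent to $\gamma\le\rho/d$. For $\omega>1/p$, the set where $\langle qb\rangle\le q^{-\omega}$ infinitely often has dimension $d/(1+\omega)$ [Jarník (1931)]. The set $E_\rho$ contains it, and is contained in the corresponding set for every smaller exponent. Its dimension is therefore $d/(1+\omega)=d(1-\gamma/\rho)<p$. ∎

**Lemma A.2.** *Let $b_n\to b$, and let $F_n$ be as in a local sequence. Suppose that $n^{-1/2}\le\varepsilon_n\to0$ and $\lambda_n(b_n,\varepsilon_n)\ge\lambda_0$. Then $\sup_{t\in\hat B_n}|t-b_n|=O_P(\varepsilon_n)$.*

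*Proof.* Write $\Delta$ for the difference between subjects 1 and 2. Then $\Gamma_n(b_n+h)-\Gamma_n(b_n)$ is the U-statistic with kernel
$$k_h=\tfrac12\Delta Y\{\operatorname{sgn}(\Delta U-h'\Delta Z)-\operatorname{sgn}\Delta U\}.$$
Use symmetry, and write $F_n(U_1)-F_n(U_2)$ as an integral of the density $f_n$. This gives
$$-Ek_h=2\int f_n(s)\,E\big[1\{U_2<s\le U_1\}\,\chi(h'\Delta Z-\Delta U)\big]\,ds. \tag{A.1}$$

For each $h$ there are opposite corners $Q_1,Q_2$ with $h'(z_1-z_2)\ge\ell|h|/3$ on $Q_1\times Q_2$. Let $r=\min(\ell|h|/6,r_0)$ and $|s-s_0|\le r_0$. The variable inside the expectation in (A.1) equals one if $s-r<U_2<s<U_1<s+r$, $Z_1\in Q_1$ and $Z_2\in Q_2$. By Lemma A.1(a),
$$Ek_h\le-c_0(|h|\wedge1)^2\qquad\text{for }|h|\ge6\varepsilon_n/\ell. \tag{A.2}$$

Now let $r\ge\varepsilon_n$. The class $\{k_h:|h|\le r\}$ is a VC-subgraph class of bounded index, with envelope $H=1\{|\Delta U|\le r\}$. Let $\psi_h$ be the conditional mean of $k_h$ given subject 1. By Lemma A.1(a), $|\psi_h|\le Cr$, and $(Q\otimes P)H\le Cr$ for every probability measure $Q$.

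Since $Q|\psi_h-\psi_{\tilde h}|\le(Q\otimes P)|k_h-k_{\tilde h}|$, the bounded class $\{\psi_h/r:|h|\le r\}$ has polynomial $L_1(Q)$ covering numbers, uniformly in $Q$, $r$ and $n$. The same then holds in $L_2(Q)$. The Hoeffding decomposition, (E1) and (E3) give
$$E\sup_{|h|\le r}|\Gamma_n(b_n+h)-\Gamma_n(b_n)-Ek_h|\le C\Big(\frac r{\sqrt n}+\frac{\sqrt r}n\Big)\le\frac{Cr}{\sqrt n}.$$
The supremum over all $h$ has mean at most $C/\sqrt n$.

Apply (A.2) and Markov's inequality on the dyadic shells between $M\varepsilon_n$ and $1$, and on $\{|h|\ge1\}$. The probability that some maximizer has $|h|\ge M\varepsilon_n$ is at most $C/(M\sqrt n\,\varepsilon_n)+C/\sqrt n$. ∎

**Proof of Theorem 3.2.** *Sufficiency.* Let $b\notin E_{1/2}$ and $r=n^{-1/2}$. By (2.2), $\lambda_n(b_n,r)\to\infty$ along every local sequence. So $\sqrt n(\hat b_n-b_n)=O_P(1)$ by Lemma A.2.

Let $h_n\to h$, and replace $h$ by $rh_n$ in (A.1). The expectation there, divided by $r^2$, is bounded by Lemma A.1(a). By Lemma A.1(b), it converges for almost every $s$ to
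$$\iint\tfrac12\{h'(z_1-z_2)\}_+^2\,g_b(s,z_1)g_b(s,z_2)\,dz_1\,dz_2=\tfrac12\bar g(s)^2\,h'\Sigma(s)h.$$
The $f_n$ are locally bounded and $F_n\to F$, so $f_n\to f$ weak-star on compact intervals. Hence $nEk_{rh}\to-h'Vh$, locally uniformly in $h$.

For the linear term, put
$$S(w,y)=\{y-F(s)\}\int(z-\tilde z)\,g_b(s,\tilde z)\,d\tilde z,\qquad s=u_b(w).$$
Note that $\frac12\int\{\operatorname{sgn}(u-a)-\operatorname{sgn}u\}\,du=-a$. So Lemma A.1(b) gives $\psi_{rh}/r+h'S\to0$, uniformly for bounded $h$ and for $u_b(w)$ in compact subsets of the interior of its range. These functions are uniformly bounded, so their $L_2(P)$ norms tend to $0$ uniformly for bounded $h$.

By (E2), we may therefore replace $\psi_{rh}/r$ by $-h'S$ in the empirical process. By (E3), the degenerate term is $O_P(\sqrt r/n)$. Thus, locally uniformly in $h$,
$$n\{\Gamma_n(b_n+rh)-\Gamma_n(b_n)\}=-h'Vh-2h'\sqrt n(\mathbb P_n-P)S+o_P(1).$$
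It follows that $\sqrt n(\hat b_n-b_n)=-V^{-1}\sqrt n(\mathbb P_n-P)S+o_P(1)$. The function $S$ is bounded and its covariance tends to $\Omega$, so Lindeberg's theorem gives the limit.

*Necessity.* Let $b\in E_{1/2}$. Take $q_n$ from Proposition 3.1, and put $\pi_n=\delta/q_n$. Along the subsequence, $\sqrt n\,\pi_n$ has a positive finite limit, and there are $l_n\in\mathbb Z^p$ with $|b-l_n/q_n|=O(\pi_n)$. On the grid, $u_{l_n/q_n}$ takes values in $\pi_n\mathbb Z$.

Choose a smooth $\varphi$ with $\varphi'>0$, $\varphi(s+1)=\varphi(s)+1$ and $\varphi(s)=s/2$ on $[-1/2,0]$. With $e$ the first unit vector of $\mathbb R^p$, set
$$b_n^{(1)}=\frac{l_n}{q_n}+\frac{\pi_n}4e,\qquad b_n^{(2)}=\frac{l_n}{q_n}+\frac{\pi_n}2e,\qquad F_n(s)=F\{\pi_n\varphi(s/\pi_n)\}.$$
Both $(b_n^{(1)},F)$ and $(b_n^{(2)},F_n)$, completed by $(b,F)$ off the subsequence, are local sequences. If $w\in D_n$ has $u_{l_n/q_n}(w)=\pi_nk$, then
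$$F_n\big(u_{b_n^{(2)}}(w)\big)=F\{\pi_n(k-e'z/4)\}=F\big(u_{b_n^{(1)}}(w)\big).$$
The two sequences therefore give exactly the same law to the data. But $\sqrt n(b_n^{(2)}-b_n^{(1)})$ has a nonzero limit along the subsequence. The limit law of a regular estimator would be invariant under this translation, which is impossible. ∎

**Proof of Theorem 3.4.** *Step 1: the limit sets are bounded.* By Lemma A.1(c), $L_+$ has $O(r)$ points with $u\le r$. By Markov's inequality and the Borel–Cantelli lemma along dyadic $r$, the sum of $|\mathbb G(\zeta)|$ over these points is almost surely $O(r^{3/2})$.

Fix a small $\eta>0$. For large $|h|$, at least $c_0|h|$ points of $L_+$ satisfy $\eta|h|/2<u<\eta|h|$ and $\pm\zeta_j\in[\eta,2\eta]$, the signs being those of the $h_j$. These points have $h'\zeta>u$ and $m(\zeta)\ge c_0$. So $\mathcal P_{L,\infty}$ is bounded, and $\mathbb M(h)\le-c_0|h|^2$ for all large $|h|$, almost surely.

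*Step 2: uniqueness.* Let $(u,\zeta)\in L_+$. Inside the open cube, $g(\cdot\mp\zeta^\sharp)$ jumps across part of the hyperplane $z_1\equiv\pm\zeta_1\pmod1$. By genericity, all these hyperplanes are distinct. Hence the functions $\phi_\zeta$ are linearly independent in $L_2(g)$.

It follows that distinct sign patterns of $(h'\zeta-u)_{(u,\zeta)\in L_+}$ give distinct values of $\mathbb M$ almost surely. Bounded sets of $h$ produce finitely many patterns, so exactly one pattern is optimal. That pattern has no zeros, because the value at a point with a zero is the average of two different values at nearby opposite points. Thus $\mathcal P_{L,\tau}$ is a bounded open polytope.

*Step 3: an exact representation.* Define $\Phi_n$ by $(1,-h')A_n^{-1}=a_n(h)\,(1,-\Phi_n(h)')$. Locally uniformly, $a_n\to1$, and $\Phi_n$ and its inverse tend to the identity. For $v=(u,\zeta)\in L$, let $\bar v_n\in\delta\mathbb Z^d$ be the grid vector that corresponds to $A_nv$. Then $\bar v_n\to\zeta^\sharp$ and $Ku_{b_n}(\bar v_n)\to u$. Also, the index of $\bar v_n$ under the slope $b_n+\Phi_n(h)/K$ has the sign of $u-h'\zeta$.

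Fix $R$. Only finitely many $v$ matter for $|h|\le R$. By genericity, for large $n$ and all $|h|\le R$,
$$\Gamma_n\{b_n+\Phi_n(h)/K\}-\Gamma_n(b_n)=-2\sum_{v\in L_+}\chi(h'\zeta-u)\,V_n(v), \tag{A.3}$$
where
$$V_n(v)=\frac1{n(n-1)}\sum_{i\ne j}(Y_i-Y_j)1\{W_i-W_j=\bar v_n\}.$$

*Step 4: passage to the limit.* A Riemann sum gives $K^2EV_n(v)\to u\,m(\zeta)>0$. The linear Hoeffding term of $KV_n(v)$ is $(\mathbb P_n-P)$ applied to a bounded function, and this function differs from $\{y-F(u_b(w))\}\phi_\zeta(w)$ by $o(1)$ in $L_2(P)$. The degenerate term of $V_n(v)$ has variance $O(1/(n^2K))$. Since $K=o(n)$,
$$K\sqrt n\,\{V_n(v)-EV_n(v)\}\xrightarrow{d}\mathbb G(\zeta),$$
jointly for finitely many $v$.

By Lemmas A.1(c) and A.2, and by Step 1, both $K(\hat B_n-b_n)$ and the limit set lie in $\{|h|\le R-1\}$ with probability close to one when $R$ is large. Only finitely many patterns compete in (A.3). In case (ii), Step 2 shows that the best pattern converges in law to the best pattern for $\mathbb M$. In case (i), all the relevant $V_n(v)$ are positive with probability tending to one. The best pattern is then that of $h=0$, which is the ordering given by $b_n$. Since $\Phi_n$ tends to the identity, both assertions follow. ∎

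**Proof of Theorem 3.6.** Let $\varepsilon=1/K$ in (i) and (ii). In (iii), let $\varepsilon=n^{-1/3}$ and $b_n=b$. Put $N=n\varepsilon$ and $\tau_n=\varepsilon\sqrt N$, and note that $\tau_n$ is bounded away from $0$. For fixed $x$, define $T_i^h=u_{b_n+\varepsilon h}(W_i-w_n)/\varepsilon$ and
$$\mathbb X_n(a,h)=N^{-1/2}\sum_i\big(Y_i-\mu_n-xN^{-1/2}\big)\big(1\{T_i^h\le a\}-1\{T_i^h\le0\}\big). \tag{A.4}$$
For a function $\mathbb X$ of $a$, let $\Psi(\mathbb X)=\inf_{a\ge0}\mathbb X(a)-\inf_{a<0}\mathbb X(a)$. The max–min formula for isotonic regression gives the switch relation of Groeneboom (1985) in the form
$$\sqrt N(\hat\mu_n-\mu_n)\le x\iff\Psi\{\mathbb X_n(\cdot,\hat h)\}\le0,\qquad\hat h=(\hat b_n-b_n)/\varepsilon. \tag{A.5}$$
This holds whenever some $T_i^{\hat h}\le0$, an event whose probability tends to one.

In (i) and (ii), Theorem 3.4(i) allows us to replace $\hat h$ by $0$, because $\hat\mu_n$ depends on the slope only through the ordering of $D_n$. In (iii), apply (2.2) and Lemma A.2 at the scale $n^{-1/2}\vee\{\varepsilon/\sqrt{\lambda_n(b,\varepsilon)}\}$. This gives $\hat h=o_P(1)$.

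*Localization.* Let $|h|\le1$, so that $|T_i^h-T_i^0|\le1$. Put $\bar a=|a|\wedge(r_0/\varepsilon)$. For $|a|\ge M$ with $M$ large, Lemma A.1(a) gives
$$E\mathbb X_n(a,h)\ge c_0\tau_n\bar a^2-C\tau_n-C|x|\bar a.$$
Here the first term comes from the subjects on the side of $a$ with $\bar a/4<|T_i^0|<\bar a/2$. The second comes from those with $|T_i^0|\le1$.

By (E1), the centered process has expected supremum at most $C\sqrt{r\wedge\varepsilon^{-1}}$ over $|a|\le r$ and $|h|\le1$, for $r\ge M$. Summing over dyadic shells, we find that $\mathbb X_n(a,h)\ge M$ for all $|a|\ge M$ and $|h|\le1$, with probability at least $1-CM^{-3/2}$ for large $n$. The local limits below show that the two infima over $|a|\le1$ are $O_P(1)$. It therefore suffices to study bounded $a$.

*Case* (iii). By Lemma A.1(b), the means and covariances of $\mathbb X_n$ converge locally uniformly to continuous limits. The summands are $O(N^{-1/2})$ and come from VC classes of bounded index. By Theorem 2.11.22 of van der Vaart and Wellner (1996), $\mathbb X_n$ converges weakly on compact sets to a continuous Gaussian process. Its section at $h=0$ is
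$$\mathbb X(a)=\sigma\sqrt{\bar g(s_0)}\,\mathbb B(a)+\bar g(s_0)\{f(s_0)a^2/2-xa\}.$$
The minimizer of $\mathbb X$ is almost surely unique and nonzero. It has the law of $x/f(s_0)+[4\sigma^2/\{f(s_0)^2\bar g(s_0)\}]^{1/3}\mathcal Z$. So $\Psi(\mathbb X)\ne0$ almost surely, and $\Psi(\mathbb X)<0$ exactly when the minimizer is positive. Now (A.5) and the symmetry of $\mathcal Z$ give the result.

*Cases* (i) *and* (ii). On a bounded interval, $\mathbb X_n(\cdot,0)$ jumps only at the points that correspond to $v\in L$ with $g_v>0$. Their locations converge to the distinct values $u$. By the multivariate central limit theorem, the centered jumps converge to the independent variables $\sigma\sqrt{g_v}\,\xi_v$. Their means are $g_v\{\tau_nf(s_0)u(1+o(1))-x\}+o(1)$.

In (ii), the limit is a step process $\mathbb X$ that tends to infinity in both directions, by Lemma A.1(c). The variable $\xi_0$ enters $\Psi(\mathbb X)$ as an independent additive term, so $\Psi(\mathbb X)$ has a positive density. By (2.4),
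$$\{\mathcal S_{L,\tau}<x\}\subset\{\Psi(\mathbb X)\le0\}\subset\{\mathcal S_{L,\tau}\le x\},$$
which proves (ii). In (i), $\tau_n\to\infty$, so each jump with $v\ne0$ diverges with the sign of $u$. Hence $\Psi\{\mathbb X_n(\cdot,0)\}$ converges in law to $\sigma\sqrt{g(w_0)}\,\xi_0-g(w_0)x$. ∎

**Proof of Corollary 3.7.** We have
$$L_n(b,1/K)=\operatorname{diag}(\delta^{-p},\delta,\dots,\delta)\begin{pmatrix}1&-b'\\0&I\end{pmatrix}\mathbb Z^d.$$
The equidistribution theorem for expanding horospheres states that this lattice converges in law to $\mathbf L$ as $\delta\to0$, whenever $b$ is random with a Lebesgue density. See Kleinbock and Margulis (1996), Proposition 2.2.1, or Marklof and Strömbergsson (2010), Section 5.

Conditioning $\beta$ on Borel sets shows that $(\beta,L_n(\beta,1/K))$ converges to an independent pair $(\beta,\mathbf L)$. By Siegel's (1945) formula, the expected number of nonzero points of $\mathbf L$ in a Borel set is its volume. The same is true of the dual lattice, so $\mathbf L$ is almost surely generic. Under a Skorokhod representation, (L) holds almost surely, and bounded convergence gives (i).

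For (ii), fix $n_0$ and a nonempty open set $O$ from a countable base. The set of $b$ with $L_n(b,1/K)\notin O$ for all $n\ge n_0$ is null. Otherwise a density carried by this set would contradict equidistribution. So for almost every $b$, every lattice is a limit point. It remains to show that the boundary laws vary with $L$. We use that generic lattices are dense.

For any $R$, there is a generic $L$ whose dual contains a vector $(s,\theta)$ with $|\theta|<s<1/R$. Put $h_*=-\theta/s$. Then $u-h_*'\zeta\in s^{-1}\mathbb Z$ on $L$, so $\mathbb M$ is constant on each open segment of length $R$ issuing from $h_*$. The closure of $\mathcal P_{L,\tau}$ therefore contains a point of norm at least $R-1$. No single law of bounded sets has this property for all $R$.

Similarly, for any $k$ there is a generic $L$ with a nonzero vector $v$ of norm below $k^{-2}$. For large $k$, the points $jv$, $|j|\le k$, have $|u|\le1/k$ and weight at least $c_0$. In (2.4), fix $a'$ at the largest of their first coordinates for an upper bound, and $-a$ at the smallest for a lower bound. Each bound is at most $C/k$ in size, plus a variable stochastically dominated by $\sigma\sup_{s\ge c_0k}|\mathbb B(s)|/s$. So these laws tend to the point mass at $0$. On the other hand, the positive density of $\Psi(\mathbb X)$ shows that $P(\mathcal S_{L,\tau}\ge1)>0$ for each $L$. ∎

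**Proof of Theorem 4.1.** Since $\gamma<1/d$, Chernoff's bound shows that, with probability tending to one, every grid point has between $c_0n/K$ and $Cn/K$ subjects in the main sample. We condition on the design and on the pilot sample. We may then treat these bounds and (4.1) as deterministic.

*Step 1: the local scale.* Let $k(r)=\#\{w\in D_n:|u_w|\le r\}$. Let $\varrho$ be half the sup-norm distance from $w_0$ to the boundary of the cube. For $r\le R$, split the points counted by $k(R)$ into at most $CR/r$ pieces, each with sup-norm diameter at most $\varrho$ and index range at most $r$.

Fix a point $y_0$ in the largest piece. As $y$ ranges over that piece, the points $w_n\pm(y-y_0)$ lie in $D_n$ and have $|u_w|\le r$. Hence
$$\{w\in D_n:|u_w|\le r\}\text{ contains a set, symmetric about }w_n,\text{ of at least }c_0k(R)\,r/R\text{ points.} \tag{A.6}$$
In particular, $k(2r)\le Ck(r)$, and $k(r)\ge c_0Kr$ for $r\le1$. Counting the values of $x$ for each $z$ gives $k(r)\le CK(r+\delta)$.

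Define $r_n=\sup\{r:r^2k(r)n/K\le1\}$. The bounds on $k$ give
$$1\le r_n^2k(r_n)n/K\le C,\qquad r_n\le C\min\{n^{-1/3},\sqrt{K/n}\},\qquad r_n^{-2}\le Cn(r_n+\delta).$$
The last inequality implies $\kappa_n=o(r_n)$.

Put $T_i=\tilde u_{W_i}/r_n$, and give each subject the *mass* $r_n^2$. Each grid point then has mass of order $1/k(r_n)$. By (4.1) and (A.6), the mass of $\{|T_i|\le M\}$ is bounded for each $M$. For the same reasons, each of $\{0\le T_i\le2\}$ and $\{-2\le T_i\le0\}$ has mass at least $c_0$.

*Step 2: tightness.* Indexed by mass, the partial sums of $r_n\xi_i$ are values of a Brownian motion. In the max–min formula for $\mu^*$, fix the right endpoint at $T=2$. Then $\mu^*/r_n$ is stochastically at most $2\tilde f+\tilde\sigma\sup_{s\ge c_0}|\mathbb B(s)|/s$. The lower bound is symmetric. So $\mu^*/r_n$ is tight, which gives the bound on the length.

*Step 3: coupling.* Let $x_n$ be a bounded sequence. Form $\mathbb X_n(a)$ as in (A.4), with $N=r_n^{-2}$, $x=x_n$ and the present $T_i$. Form $\mathbb X_n^*(a)$ in the same way, with $Y_i^*$ in place of $Y_i-\mu_n$. By the switch relation, $\{\tilde\mu_n-\mu_n\le x_nr_n\}=\{\Psi(\mathbb X_n)\le0\}$ and $\{\mu^*\le x_nr_n\}=\{\Psi(\mathbb X_n^*)\le0\}$.

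Let $M$ be large. Beyond $|T|=M$, both processes have outward drift at least $c_0M$ and variance at most $C$ per unit mass. By the Hájek–Rényi inequality, restricting the infima to $|a|\le M$ changes $\Psi$ by more than $\eta$ with probability at most $C/(M\eta)$.

On $|T|\le M$, both processes have drift $f(s_0)T-x_n+o(1)$ and variance $\sigma^2+o(1)$ per unit mass, by (4.1) and the continuity of $f$. The total mass there is bounded and $r_n\to0$. So Donsker's theorem for triangular arrays gives a coupling under which the processes differ by $o_P(1)$ on $[-M,M]$. Letting $M$ grow, we conclude that the Lévy distance between the laws of $\Psi(\mathbb X_n)$ and $\Psi(\mathbb X_n^*)$ tends to $0$.

*Step 4: no mass near zero.* We claim that $\lim_{\eta\to0}\limsup_nP\{|\Psi(\mathbb X_n^*)|\le\eta\}=0$. Passing to a subsequence, we may assume that $k(r_n)$ is bounded or tends to infinity. In the first case, the grid point $w_n$ contributes to $\Psi(\mathbb X_n^*)$ an independent Gaussian term with variance at least $c_0$, and the claim follows.

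In the second case, the largest mass of a grid point tends to $0$. As there are no ties, the left half of $\mathbb X_n^*$ is $\tilde\sigma\mathbb B$ plus a drift, observed on a mesh that tends to $0$. The drift is at most $C$ per unit mass in absolute value on the first $c_0$ units of mass.

Almost surely, $\inf_{0\le s\le c_0}\{\sigma\mathbb B(s)+Cs\}<0$, whereas $\inf_{0\le s\le s_1}\{\sigma\mathbb B(s)-Cs\}\to0$ as $s_1\to0$. So for small $s_1$ and large $n$, the left infimum is attained beyond mass $s_1$ with probability close to one. The infimum beyond $s_1$ is a Gaussian variable with variance at least $\tilde\sigma^2s_1$, plus an independent term. It is also independent of the right infimum. The claim follows.

By Steps 3 and 4, the distribution functions of $(\tilde\mu_n-\mu_n)/r_n$ and $\mu^*/r_n$ differ by $o(1)$ uniformly on bounded sets. By Step 2, the same holds on the whole line. Finally, $\mu^*$ has a continuous law, being a finite max–min of nondegenerate Gaussian variables. The coverage therefore tends to $1-\alpha$. ∎

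**Proof of Proposition 5.1.** The local means $\bar Y(w)$ have bias $O((\log n)^{-2})$ and polynomially small standard deviation. So $\tilde f$ and $\tilde\sigma$ are consistent.

With probability tending to one, every grid point has at least $c_0n/(K\log n)$ pilot subjects. Given the design, the errors $\bar Y_y-F(u_{b_n}(y))$ are then independent and centered, with variance at most $CK\log n/n$. The multiparameter Doob inequality [Wichura (1969)] bounds the second moment of their largest sum over a box by $C$ times the sum of all the variances. Since $w_0$ is interior, each $C_w$ is a box with at least $c_0K$ points. So all the averages in $\hat u_w$ have errors $O_P(\sqrt{\log n/n})=o_P(\kappa_n)$, uniformly in $w$.

Let $\bar f_w(u)$ be the average of $\int_0^1f(u_{b_n}(y)+su)\,ds$ over $y\in C_w$. On bounded sets, these functions are equicontinuous and bounded away from $0$ and $\infty$. Uniformly in $w$,
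$$\hat u_w=\frac{u_w\bar f_w(u_w)+o_P(\kappa_n)}{\bar f_w(0)+o_P(1)}.$$
With probability tending to one, the points that enter (5.1) therefore satisfy $|u_w|\le C/\log n$, and they include all points with $|u_w|\le c_0/\log n$. On these points, $\hat u_w-u_w=o_P(|u_w|+\kappa_n)$ uniformly.

Thus (5.1) is $o_P(1)$ at $t=b_n$, and hence also at $t=\tilde b$. This proves (4.1) for the points in (5.1). For every grid value $z$ near $z_0$, they include a point $(x,z)$ with $|u_w|\le\delta$. Consequently $|\tilde b-b_n|=o_P(\delta+\kappa_n)=o_P(1/\log n)$, which proves (4.1) for the other points.

Uniformity follows from Theorem 4.1, since every bounded sequence of slopes has a convergent subsequence. ∎

## References

Bierens, H. J. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. *J. Econometrics* **38** 269–299.

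Blevins, J. R. (2015). Non-standard rates of convergence of criterion-function-based set estimators for binary response models. *Econom. J.* **18** 172–199.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: Finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

Dani, S. G. (1985). Divergent trajectories of flows on homogeneous spaces and Diophantine approximation. *J. Reine Angew. Math.* **359** 55–89.

Groeneboom, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **II** 539–555.

Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Ann. Statist.* **46** 1415–1444.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, Basel.

Hall, P. and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *Ann. Appl. Probab.* **7** 648–665.

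Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* **35** 303–316.

Jarník, V. (1931). Über die simultanen diophantischen Approximationen. *Math. Z.* **33** 505–543.

Khan, S., Komarova, T. and Nekipelov, D. (2024). Sharp and robust estimation of partially identified discrete response models. arXiv:2310.02414.

Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61** 387–421.

Kleinbock, D. Y. and Margulis, G. A. (1996). Bounded orbits of nonquasiunipotent flows on homogeneous spaces. *Amer. Math. Soc. Transl. Ser. 2* **171** 141–172.

Komarova, T. (2013). Binary choice models with discrete regressors: Identification and misspecification. *J. Econometrics* **177** 14–33.

Marklof, J. and Strömbergsson, A. (2010). The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. *Ann. of Math.* **172** 1949–2033.

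Ren, H. (2026). Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

Rosen, A. M. and Ura, T. (2020). Finite sample inference for the maximum score estimand. arXiv:1903.01511.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61** 123–137.

Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Ann. of Math.* **46** 340–347.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* **54** 1461–1481.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: A boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* **40** 45–72.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* **5** 192–203.

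Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Ann. Math. Statist.* **40** 681–687.

Zhang, R., Kim, J. and Woodroofe, M. (2001). Asymptotic analysis of isotonic estimation for grouped data. *J. Statist. Plann. Inference* **98** 107–117.
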